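\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{\LARGE \bf How Often Does a Hybrid Algorithm for\\ Monotone Variational Inequalities Need Momentum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid algorithms for monotone variational inequalities take projected gradient steps and switch momentum on only at some iterations. We study the accuracy attainable with $N$ operator evaluations and $S$ momentum steps, in the dimension-free Euclidean worst case, by deterministic methods that know $N$ and the problem constant $L$. The switching rule is arbitrary, and a momentum step may be any function of the past. For $1/L$-cocoercive operators and stepsizes in $[0,2/L]$, the optimal residual is $\Theta(N^{-1+2^{-(S+1)}})$, uniformly in $S$. Hence $\log_2\log_2N$ momentum steps, up to an additive constant, are necessary and sufficient for the $\mathcal O(1/N)$ rate of Halpern's iteration. For monotone $L$-Lipschitz operators and arbitrary nonnegative stepsizes, the optimal restricted gap is $\Theta(1/\sqrt{NS\log N})$ when $2\le S\le N^\theta$ with $\theta<1$ fixed, and the rate $\mathcal O(1/N)$ requires $\Omega(N/\log N)$ momentum steps.
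\end{abstract}

\section{Introduction}

Equilibrium problems in multi-agent control and learning are commonly solved as variational inequalities (VIs). The standard methods with optimal guarantees modify every gradient step by momentum, anchoring or extrapolation. This paper asks how many of these modifications are needed.

\textbf{Motivating example (One average in a linear-quadratic game).} The pseudogradient $F$ of a linear-quadratic game is affine. Suppose that there are no constraints, that an equilibrium exists, and that $T=\mathrm{Id}-\la F$ is nonexpansive. The mean $\bar x$ of the iterates $x^k=T^kx^0$, $0\le k<N$, satisfies
\begin{equation}\label{eq:affine}
\bar x-T\bar x=(x^0-x^N)/N.
\end{equation}
A single averaging step therefore gives a residual of order $1/N$. When the players have input constraints, $T$ contains a projection and \eqref{eq:affine} fails. It is then unclear whether the same rate costs one such step, $N$ of them, or something in between.

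We consider the problem
\begin{equation}\label{VI}
\text{find } x^*\in\mathcal V\quad\text{s.t.}\quad \lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\mathcal V,
\end{equation}
where $\mathcal V$ is a Euclidean space, $F\colon\mathcal V\to\mathcal V$ is monotone and $L$-Lipschitz, $g$ is proper, closed and convex, and a solution exists. The following methods are closest to our question.

\textbf{Projected gradient descent (PGD):}
\[
x^{k+1}=T_{\la_k}(x^k),\qquad T_\la(x):=\prox_{\la g}(x-\la F(x)).
\]
For cocoercive $F$ and $\la_k=1/L$, the residual is $\mathcal O(N^{-1/2})$. For monotone $F$ the iterates may diverge, but on bounded domains an average has gap $\mathcal O(N^{-1/2})$ \cite{NY}.

\textbf{Golden ratio algorithm (GRAAL) \cite{Malitsky}:}
\[
\bar x^k=\frac{(\phi-1)x^k+\bar x^{k-1}}{\phi},\qquad x^{k+1}=\prox_{\la_k g}(\bar x^k-\la_k F(x^k)).
\]
Negative momentum at every iteration gives the ergodic gap $\mathcal O(1/N)$, as for the extragradient method \cite{Nem04}. The range of $\phi$ was enlarged in \cite{ABM}, and the sharp range for constant $\phi$ is $1<\phi<3$ \cite{STV}.

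\textbf{Halpern's iteration:}
\[
x^{k+1}=\tfrac1{k+2}x^0+\tfrac{k+1}{k+2}T(x^k).
\]
For nonexpansive $T$, anchoring at every iteration gives the residual $\mathcal O(1/N)$ \cite{SS,Lieder,Kim}. No deterministic method has a better rate \cite{PR}.

\textbf{Occasional averaging and extrapolation.} Lookahead averages periodically \cite{Chav,Pethick}. Restarting from averages gives linear convergence under sharpness \cite{AHLL}, and one terminal extrapolation improves gradient descent by a lower-order term \cite{LG}. Anderson acceleration of the proximal point method is studied in \cite{JSY}, where an identity of the form \eqref{eq:affine} is used. Our lower bound shows that its $\mathcal O(1/N)$ consequence does not extend to nonlinear maps.

\textbf{Hybrid algorithms \cite{source}.} Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico switch between adaptive GRAAL and steps with little or no momentum, according to tests on the trajectory. Their aim is to use negative momentum less often, and they report gains in experiments. Their analysis does not bound how often it is used. We know of no published bounds that are tight in both the number of evaluations and the number of momentum steps.

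\textbf{Contribution.} We call every step that is not a PGD step a \emph{momentum step}. For deterministic methods with $N$ steps, at most $S$ of them momentum steps, we prove two dimension-free results.

(i) For cocoercive $F$ and stepsizes in $[0,2/L]$, the optimal residuals for $S=0,1,2,3,\dots$ have the orders
\[
N^{-1/2},\quad N^{-3/4},\quad N^{-7/8},\quad N^{-15/16},\quad\dots
\]
with constants independent of $S$ (Theorem~\ref{thm:coco}). Full acceleration thus takes about $\log_2\log_2N$ momentum steps. Algorithm~\ref{alg1} attains these rates by restarting from the mean of a window that it selects from the observed trajectory. It also accelerates the proximal point and Douglas--Rachford iterations for any problem \eqref{VI}.

(ii) For monotone Lipschitz $F$ and arbitrary nonnegative stepsizes, the optimal restricted gap has the order $1/\sqrt{NS\log N}$ when $2\le S\le N^\theta$ and $\theta<1$ is fixed (Theorem~\ref{thm:mono}). For larger $S$, our bounds differ by at most a factor $\mathcal O(\sqrt{\log N})$. They imply that a switching rule can keep the $\mathcal O(1/N)$ guarantee of GRAAL only by taking $\Omega(N/\log N)$ momentum steps on some instance.

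Both algorithms use $L$ and $N$. The results concern worst-case orders, and we have not tried to make the constants small.

\textbf{Notation.} The letters $c,C$ denote positive universal constants that may change between occurrences. We write $[t]_a=\min\{\max\{t,0\},a\}$ and $T_0=\mathrm{Id}$, and we identify $\mathbb C$ with $\R^2$. The operator $F$ is $1/L$-cocoercive if $\lr{F(x)-F(y),x-y}\ge\n{F(x)-F(y)}^2/L$ for all $x,y$. The number $R$ bounds the distance from $x^0$ to some solution. With $\Psi(y,x)=\lr{F(y),x-y}+g(x)-g(y)$, which is convex in $x$, the residual and the restricted gap are
\[
J(x)=L\n{x-T_{1/L}(x)},\qquad e(x)=\sup\{\Psi(y,x): y\in\dom g,\ \n{y-x^0}\le2R\}.
\]
For $\la>0$, the point $x^+=T_\la(x)$ satisfies
\begin{equation}\label{eq:prox}
\la\big[\lr{F(x),x^+-y}+g(x^+)-g(y)\big]\le\lr{x-x^+,x^+-y}\qquad\forall y\in\dom g.
\end{equation}

\section{Preliminaries and First Algorithm}

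We first fix the class of methods and then treat cocoercive operators.

\begin{definition}[Hybrid method]
Let $\Lambda\subseteq[0,\infty)$ be a set of stepsizes containing $0$. An \emph{$(N,S)$-method} is a deterministic rule that, given $x^0,g,L,R$, computes $x^{k+1}$ from $F(x^0),\dots,F(x^k)$ for $0\le k<N$ and returns $x^N$. A step is \emph{plain} if $x^{k+1}=T_{\la_k}(x^k)$ for some $\la_k\in\Lambda$. Otherwise it is a \emph{momentum step}. The method never takes more than $S$ momentum steps.
\end{definition}

Stepsizes and switching times may depend on the whole past, and forming a final average counts as a momentum step. In \cite[Algorithm~1]{source}, the iterations with $\bar x^k=x^k$ and $\la_k\in\Lambda$ are plain. A method without a preset budget can be frozen just before its $(S+1)$st momentum step. Our lower bounds then give an instance on which it either exceeds $S$ momentum steps or has the stated error.

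Let $\mathcal J(N,S)$ be the infimum, over $(N,S)$-methods with $\Lambda=[0,2/L]$, of the supremum of $J(x^N)/(LR)$ over all dimensions and all problems \eqref{VI} with $1/L$-cocoercive $F$. This $\Lambda$ is the range in which $T_\la$ is guaranteed to be nonexpansive.

\begin{theorem}[Optimal residual for cocoercive operators]\label{thm:coco}
For all $N\ge16$ and $S\ge0$,
\[
c\,N^{-1+2^{-(S+1)}}\le\mathcal J(N,S)\le C\,N^{-1+2^{-(S+1)}}.
\]
Algorithm~\ref{alg1} with $T=T_{1/L}$ attains the upper bound. In particular, $\mathcal J(N,S_N)=\mathcal O(1/N)$ if and only if $S_N\ge\log_2\log_2N-\mathcal O(1)$.
\end{theorem}

The lower bound is proved in Section~\ref{sec:lower}. The upper bound uses only that $T$ has a fixed point within distance $R$ of $x^0$ and that, for some $\nu\in(0,1]$,
\begin{equation}\label{eq:avg}
\n{Tx-Ty}^2+\nu\n{(x-Tx)-(y-Ty)}^2\le\n{x-y}^2\qquad\forall x,y.
\end{equation}
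For cocoercive $F$, the map $T_{1/L}$ is a composition of two firmly nonexpansive maps, so \eqref{eq:avg} holds with $\nu=1/2$.

\begin{algorithm}[t]
\caption{Restart from a selected window}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $T$, $b^0=x^0$, $N\ge16$, $S\ge0$.
\STATE Replace $S$ by $\min\{S,\lfloor\log_2\log_2N\rfloor\}$ and set
\[
q=N^{2^{-(S+1)}},\qquad m_j=\lfloor 2^{-j-2}N\rfloor,\qquad n_j=\max\{1,\lfloor4^{-j-1}q^{-2^j}N\rfloor\}.
\]
\FOR{$j=0,\dots,S-1$}
\STATE Plain steps: $u_i=T^ib^j$ for $0\le i<m_j+n_j$.
\STATE For $0\le i\le m_j$, let $\bar u_i=\frac1{n_j}\sum_{p=0}^{n_j-1}u_{i+p}$ and $V_i=\frac1{n_j}\sum_{p=0}^{n_j-1}\n{u_{i+p}-\bar u_i}^2$.
\STATE Momentum step: $b^{j+1}=\bar u_i$, where $i\in\{0,\dots,m_j\}$ minimizes $V_i+iV_0/m_j$.
\ENDFOR
\STATE Plain steps: return $T^{m_S}b^S$.
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg1}.} A nonexpansive map can fail to commute with an average only by reducing the variance of the averaged points. This fact goes back to Zarantonello \cite{Zar} and underlies nonlinear ergodic theory \cite{Baillon,Bruck}. Line~5, a discrete form of Riesz's rising sun argument, finds a window whose variance decreases slowly over \emph{every} future horizon, including those never computed. We measure progress by the speed of an orbit at the time scale $n$,
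\[
v(x,n)=\frac1n\max_{0\le\ell\le n}\n{T^\ell x-x}.
\]
Initially $v(x^0,n)\le2R/n$, which is small for large $n$, whereas the residual is the speed at $n=1$. Each restart transfers the bound to a much shorter scale.

\begin{lemma}[Change of time scale]\label{lem:scale}
Let $T$ satisfy \eqref{eq:avg}, and let $m,n,n'\ge1$ be integers. If $b^+$ is obtained from $b$ by lines 3--5 with the parameters $m,n$, then
\begin{equation}\label{eq:scale}
v(b^+,n')\le\Big(1+\frac n{\sqrt{mn'}}\Big)v(b,n).
\end{equation}
Without any momentum step, we have
\begin{equation}\label{eq:last}
v(T^mb,1)\le\Big(1+\frac n{\sqrt{\nu m}}\Big)v(b,n).
\end{equation}
\end{lemma}

\begin{proof}
Put $D=n\,v(b,n)$, and define $u_i=T^ib$, $\bar u_i$ and $V_i$ for all $i\ge0$. Then $V_0\le D^2$, and nonexpansiveness gives
\begin{equation}\label{eq:drift}
\n{\bar u_{i+1}-\bar u_i}=\n{u_{i+n}-u_i}/n\le D/n.
\end{equation}
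For $i>m$, the quantity $V_i+iV_0/m$ is at least its value at $i=0$. The selected index $i$ therefore minimizes it over all nonnegative integers, and so $V_i-V_{i+\ell}\le\ell D^2/m$ for all $\ell\ge0$. The variance decomposition and nonexpansiveness of $T^\ell$ yield
\[
\n{T^\ell\bar u_i-\bar u_{i+\ell}}^2+V_{i+\ell}=\frac1n\sum_{p=0}^{n-1}\n{T^\ell\bar u_i-T^\ell u_{i+p}}^2\le V_i.
\]
Together with \eqref{eq:drift}, this gives $\n{T^\ell b^+-b^+}\le\ell D/n+D\sqrt{\ell/m}$. Maximizing over $\ell\le n'$ and dividing by $n'$ proves \eqref{eq:scale}.

Next let $r_i=u_i-u_{i+1}$. For $\ell<n$, summing \eqref{eq:avg} over the pairs $(u_i,u_{i+\ell})$ gives $\sum_{i\ge0}\n{r_i-r_{i+\ell}}^2\le D^2/\nu$. By convexity,
\[
\sum_{i\ge0}\Big\|r_i-\frac1n\sum_{\ell=0}^{n-1}r_{i+\ell}\Big\|^2\le\frac{D^2}\nu.
\]
The inner mean has norm at most $D/n$ by \eqref{eq:drift}. Hence $\n{r_i}\le D/n+D/\sqrt{\nu m}$ for some $i\le m$. Since $\n{r_i}$ is nonincreasing, \eqref{eq:last} follows.
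\end{proof}

\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:coco}.}
After line~1 we have $m_S\ge1$ and $n_j\le m_j$ for $j\le S$. The algorithm thus takes at most $2\sum_jm_j\le N$ steps, which we pad with steps of size $0$.

Let $a_j=4^{-j-1}q^{-2^j}N$ and $\varepsilon_j=n_j/\sqrt{m_jn_{j+1}}$. Note that $n_{S+1}=1$ and $a_j^2/a_{j+1}=4^{-j}N$. If $a_j<1$, then $\varepsilon_j\le m_j^{-1/2}\le2^{-(S-j)/2}$. Otherwise, the bounds $n_j\le a_j$, $n_{j+1}\ge a_{j+1}/2$ and $m_j\ge2^{-j-3}N$ give $\varepsilon_j\le4\cdot2^{-j/2}$. Hence $\sum_{j=0}^S\varepsilon_j<18$, and Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:general}
\n{x^N-Tx^N}\le\frac{2R}{n_0\sqrt\nu}\prod_{j=0}^S(1+\varepsilon_j)\le\frac{CRq}{N\sqrt\nu}.
\end{equation}
If line~1 reduced $S$, then $q\le2$, so the claimed bound holds for the original $S$ too. \hfill$\square$

The proximal point and Douglas--Rachford maps of \eqref{VI} satisfy \eqref{eq:avg} with $\nu=1$ even if $F$ is not cocoercive. Thus \eqref{eq:general} also bounds their fixed-point residuals, with $R$ the distance to a fixed point.

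\section{A switching algorithm for monotone operators}

Without cocoercivity, a plain step may expand distances, and momentum is needed far more often. Let $\mathcal E(N,S)$ be the infimum, over $(N,S)$-methods with $\Lambda=[0,\infty)$, of the supremum of $e(x^N)/(LR^2)$ over all dimensions and all problems \eqref{VI}.

\begin{theorem}[Gap for monotone operators]\label{thm:mono}
There is a universal $N_0$ such that, for $N\ge N_0$ and $2\le S\le N$,
\[
\frac c{\min\{N,\sqrt{NS\ln N}\}}\le\mathcal E(N,S)\le\frac C{\sqrt{NS\ln(\mathrm eN/S)}}.
\]
Algorithm~\ref{alg2} attains the upper bound.
\end{theorem}

\begin{algorithm}[t]
\caption{Alternating short and long plain steps}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $b=x^0$, $N\ge2^{12}$, $2\le S\le N$.
\STATE Set $H=\min\{\lfloor S/2\rfloor,\lfloor2^{-12}N\rfloor\}$, $m=\lfloor N/(4H)\rfloor$, $\alpha=2^{-4}$, $\beta=2^{-11}$, and
\[
\la=\frac1{4L\sqrt m},\qquad\eta=\frac1{2L}\sqrt{\frac{\ln m}m},\qquad\tau_1=\frac{\la(m+1)}2,\qquad\tau_2=m\eta.
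\]
\FOR{$h=1,\dots,H$}
\STATE Plain steps: $u_0=b$ and $u_k=T_\la(u_{k-1})$ for $1\le k\le m$.
\STATE Momentum step: $p=\frac2{m(m+1)}\sum_{k=1}^m(m-k+1)u_k$.
\STATE Plain steps: $z_0=T_{1/(2L)}(p)$ and $z_k=T_\eta(z_{k-1})$ for $1\le k\le m$.
\STATE Record $\bar z=\frac1m\sum_{k=0}^{m-1}z_k$ and $X_h=(\alpha\tau_1p+\beta\tau_2\bar z)/(\alpha\tau_1+\beta\tau_2)$.
\STATE Let $\zeta_k=u_k-\la(F(u_k)-F(b))$, $d_1=b-\frac1m\sum_{k=1}^m\zeta_k$ and $d_2=z_0-z_m$.
\STATE If $h<H$, momentum step: replace $b$ by $b^+=b-\alpha d_1-\beta d_2$.
\ENDFOR
\STATE Momentum step: return $X=\frac1H\sum_{h=1}^HX_h$.
\end{algorithmic}
\end{algorithm}

\textbf{Algorithm~\ref{alg2}.} A run of $m$ steps of size about $1/(L\sqrt m)$ expands distances by a bounded factor. Its average has a residual that is smaller, relative to the extent of the run, by a factor $m^{1/4}$. The second run uses this margin to take steps that are longer by a factor of order $\sqrt{\ln m}$. The two runs together act as one large inexact proximal step, in the spirit of the hybrid proximal extragradient method \cite{SolSv,MS}.

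\begin{lemma}[One cycle]\label{lem:cycle}
In every cycle of Algorithm~\ref{alg2}, for all $y\in\dom g$,
\[
\alpha\tau_1\Psi(y,p)+\beta\tau_2\Psi(y,\bar z)\le\tfrac12\n{b-y}^2-\tfrac12\n{b^+-y}^2.
\]
\end{lemma}

\begin{proof}
Dividing $F$ and $g$ by $L$, we may take $L=1$. Note that $m\ge2^{10}$. Write $A=F+\partial g$. Monotonicity gives $\Psi(y,x)\le\lr{a,x-y}$ for $a\in A(x)$. If $x^+=T_t(x)$ with $t>0$, then
\begin{equation}\label{eq:res}
a^+:=\frac{x-x^+}t+F(x^+)-F(x)\in A(x^+),\qquad\n{a^+}^2\le\frac{1+t^2}{t^2}\n{x-x^+}^2,
\end{equation}
because the cross term in $\n{a^+}^2$ is nonpositive. If also $a\in A(x)$, then
\begin{equation}\label{eq:step}
\n{x-x^+}\le t\n a,\qquad 2t\,\Psi(y,x)\le\n{x-y}^2-\n{x^+-y}^2+t^2\n a^2.
\end{equation}
The first inequality follows from $x=\prox_{tg}(x-tF(x)+ta)$. For the second, add \eqref{eq:prox} to
\[
t\big[\lr{F(x),x-x^+}+g(x)-g(x^+)\big]\le t\lr{a,x-x^+}\le\tfrac12t^2\n a^2+\tfrac12\n{x-x^+}^2
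\]
and use monotonicity.

\emph{Short steps.} Put $D^2=\frac1m\sum_{k=1}^m\n{u_k-b}^2$. We have $\zeta_0=b$ and $\n{\zeta_k-u_k}\le\la\n{u_k-b}$. By \eqref{eq:res}, $(\zeta_{k-1}-\zeta_k)/\la\in A(u_k)$, so
\[
2\la\Psi(y,u_k)\le2\lr{\zeta_{k-1}-\zeta_k,u_k-y}\le\n{\zeta_{k-1}-y}^2-\n{\zeta_k-y}^2+\n{\zeta_k-u_k}^2.
\]
For $1\le n\le m$, it follows that
\[
2\la\sum_{k=1}^n\Psi(y,u_k)\le2\lr{b-\zeta_n,b-y}-\n{\zeta_n-b}^2+m\la^2D^2.
\]
We average over $n$ and use convexity together with $(1-\la)^2-m\la^2\ge1/2$. This gives
\begin{equation}\label{eq:short}
\tau_1\Psi(y,p)\le\lr{d_1,b-y}-D^2/4.
\end{equation}
Also, $\n{d_1}\le5D/4$ and $\n{p-b}\le\sqrt2D$.

\emph{Residual of the average.} Let $s=\n{p-z_0}$. Inequality \eqref{eq:prox} with $x=y=p$ and stepsize $1/2$, together with Lipschitz continuity, gives $\Psi(z_0,p)\ge s^2$. By \eqref{eq:short},
\[
\tau_1s^2\le\tfrac54D(\sqrt2D+s)-\tfrac14D^2.
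\]
Since $\tau_1\ge\sqrt m/8\ge4$, we obtain first $s\le D$ and then $s^2\le24D^2/\sqrt m$. Thus $\n{z_0-b}^2\le6D^2$, and \eqref{eq:res} provides $a_0\in A(z_0)$ with $\n{a_0}^2\le120D^2/\sqrt m$.

\emph{Long steps.} By \eqref{eq:res} and \eqref{eq:step}, there are $a_k\in A(z_k)$ with $\n{a_k}^2\le(1+\eta^2)^k\n{a_0}^2$. Hence
\[
\sum_{k=0}^{m-1}\eta^2\n{a_k}^2\le\mathrm e^{m\eta^2}\n{a_0}^2\le120\,m^{-1/4}D^2\le22D^2.
\]
Summing \eqref{eq:step} and using $\lr{d_2,z_0-b}\le\frac14\n{d_2}^2+6D^2$, we find
\begin{equation}\label{eq:long}
\tau_2\Psi(y,\bar z)\le\lr{d_2,z_0-y}-\tfrac12\n{d_2}^2+11D^2\le\lr{d_2,b-y}-\tfrac14\n{d_2}^2+17D^2.
\end{equation}
Finally, $d=\alpha d_1+\beta d_2$ satisfies
\[
\tfrac12\n d^2\le\tfrac{25}{16}\alpha^2D^2+\beta^2\n{d_2}^2\le(\tfrac\alpha4-17\beta)D^2+\tfrac\beta4\n{d_2}^2.
\]
Adding $\alpha$ times \eqref{eq:short} to $\beta$ times \eqref{eq:long} therefore gives the upper bound $\lr{d,b-y}-\frac12\n d^2$, which is the claim.
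\end{proof}

\noindent\textbf{Proof of the upper bound in Theorem~\ref{thm:mono}.}
The algorithm takes $H(2m+3)\le N$ steps, of which at most $2H\le S$ are momentum steps. We have $H\ge2^{-13}S$, $Hm\ge N/8$ and $m^2\ge\mathrm eN/S$. Telescoping Lemma~\ref{lem:cycle} and using convexity gives
\begin{equation}\label{eq:gap}
\Psi(y,X)\le\frac{2^{11}L\n{x^0-y}^2}{H\sqrt{m\ln m}}\le\frac{CL\n{x^0-y}^2}{\sqrt{NS\ln(\mathrm eN/S)}}\qquad\forall y\in\dom g.
\end{equation}
It remains to maximize over $\n{y-x^0}\le2R$. \hfill$\square$

For strongly monotone problems with condition number $\kappa$, this trade-off connects, up to logarithms, the classical $\kappa^2$ evaluations of PGD to the $\kappa$ evaluations of the extragradient method.

\begin{corollary}[Strong monotonicity]\label{cor}
Let $N\ge N_0$ and $2\le S\le N$, and consider problems \eqref{VI} in which $F$ is $(L/\kappa)$-strongly monotone. If $NS\ln(\mathrm eN/S)\ge C\kappa^2$, then Algorithm~\ref{alg2} halves the distance to the solution. If $NS\ln N\le c\kappa^2$, then no $(N,S)$-method does so on all such problems.
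\end{corollary}
\begin{proof}
See Appendix.
\end{proof}

\section{Worst-case instances}\label{sec:lower}

We now prove the two lower bounds. Both use $g=0$ and $x^0=0$, and by scaling we may choose $L$ and $R$ freely. Chains that reveal one coordinate per evaluation are a standard tool, as is the following reduction \cite{NY,Nem92,CDHS,PR}. A linear chain cannot give the bounds we need, so we add nonlinear gates that obstruct plain steps.

\begin{lemma}[Reduction to spans]\label{lem:span}
Fix an $(N,S)$-method, a Euclidean space $E$ and $\mu\ge0$. There is a deterministic rule that generates $y^0=0$ and $y^{k+1}\in\operatorname{span}\{F(y^0),\dots,F(y^k)\}$ from these values alone and has the following property. For every $F\colon E\to E$, there is a linear isometry $O$ of $\R^{\dim E+N}$ onto $E\times\R^N$ such that $y^k$ is the $E$-component of $Ox^k$, where $x^k$ are the iterates of the method on $\widetilde F=O^{-1}\circ(F\times\mu\,\mathrm{Id})\circ O$.
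\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

In particular, all but at most $S$ steps have the form $y^{k+1}=y^k-\la_kF(y^k)$ with $\la_k\in\Lambda$. From now on, the terms plain step and momentum step refer to $(y^k)$.

\medskip
\noindent\textbf{(1) Cocoercive operator: lower bound in Theorem~\ref{thm:coco}.}
We take $\mu=0$ in Lemma~\ref{lem:span} and construct $F=\mathrm{Id}-T$ with $T$ nonexpansive. Thus $L=2$, $\Lambda=[0,1]$ and $J(x^N)\ge\n{F(y^N)}$. Put $q=N^{2^{-(S+1)}}$ and $\gamma=1/(8N)$. We must show that $\n{F(y^N)}\ge cRq/N$.

Let $\mathcal P$ be the space of real polynomials in $\zeta$ of degree at most $N$, with the Euclidean norm of the coefficients. Let $U$ multiply by $\zeta$ and drop the term of degree $N+1$. Then $\n U\le1$, and the range of $U$ is orthogonal to the constants. In the constructions below, the span property ensures that the $\mathcal P$-components of $y^k$ have degree less than $k$. Hence $U$ drops nothing at $y^0,\dots,y^N$.

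\emph{The case $q<2^{17}$.} Here the usual $\Omega(1/N)$ bound suffices, and we include a proof. On $E=\mathcal P$, let $Ty=(1-\gamma)Uy+1$. Its fixed point has norm at most $R=\gamma^{-1/2}$. The polynomial $F(y^N)=(1-(1-\gamma)\zeta)y^N-1$ equals $-1$ at $\zeta=1/(1-\gamma)$. By Cauchy--Schwarz, $\n{F(y^N)}\ge(1-\gamma)^N/\sqrt{N+1}\ge R/(6N)$.

\emph{Construction for $q\ge2^{17}$.} For $0\le j\le S$, let $\omega_j=2^{-3j-17}q^{2^j}/N$. Then
\begin{equation}\label{eq:omega}
\omega_j=2^{3j+11}N\omega_{j-1}^2,\qquad 1/N\le\omega_0\le\dots\le\omega_S\le1/(2\sqrt N).
\end{equation}
Let $E=\mathbb C\times\mathcal P^S$, with points $y=(y_0,\dots,y_S)$. For $j\ge1$, put $a_j=\sqrt{\pi/\omega_j}$ and $\delta_j=2^{-j-2}$. Define
\[
r_0(y)=\big|(1-(1-\gamma)\mathrm e^{\ii\omega_0})y_0-1\big|,\qquad
r_j(y)=\Big(\frac1{2\pi}\int_{-\omega_j}^{\omega_j}\big|(1-(1-\gamma)\mathrm e^{\ii\omega})y_j(\mathrm e^{\ii\omega})-a_j\big|^2d\omega\Big)^{1/2}.
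\]
Each $r_j$ equals $1$ when $y_j=0$ and is $2\omega_j$-Lipschitz, by Parseval's identity for $j\ge1$. Given thresholds $\vartheta_1,\dots,\vartheta_S\ge0$, define the gates $G_j$ and the map $T$ by
\[
G_j(y)=\Big[\frac{\vartheta_j-\max_{i<j}r_i(y)}{\delta_j}\Big]_1,\qquad
(Ty)_0=(1-\gamma)\mathrm e^{\ii\omega_0}y_0+1,\qquad(Ty)_j=(1-\gamma)Uy_j+a_jG_j(y),
\]
and set $G_0=1$. Thus block $j$ is excited once all of $r_0,\dots,r_{j-1}$ are small.

The gate $G_j$ is $(2\omega_{j-1}/\delta_j)$-Lipschitz, and \eqref{eq:omega} gives $a_j^2(2\omega_{j-1}/\delta_j)^2\le2^{-j}\gamma$. By orthogonality,
\[
\n{Ty-Ty'}^2\le\big((1-\gamma)^2+\gamma\big)\n{y-y'}^2.
\]
So $T$ is a contraction for every choice of thresholds. Its fixed point satisfies $|y_0^*|\le2/\omega_0$ and $\n{y_j^*}^2\le a_j^2/\gamma\le8^{-j}/\omega_0^2$. We may therefore take $R=3/\omega_0$.

\emph{Effect of a plain step.} Suppose that $G_j(y^k)=1$. Then the expression inside the modulus in $r_j(y^k)$ is block $j$ of $F(y^k)$. A plain step multiplies this expression by $1-\la_k+\la_k(1-\gamma)\mathrm e^{\ii\omega}$, with $\omega=\omega_0$ if $j=0$. For $|\omega|\le\omega_S$, this factor has real part at least $1-\gamma-\omega^2/2\ge1-1/(4N)$. Consequently,
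\begin{equation}\label{eq:persist}
\n{F(y^k)}\ge r_j(y^k),\qquad\text{and}\qquad r_j(y^{k+1})\ge\big(1-\tfrac1{4N}\big)r_j(y^k)\ \text{ if the step is plain.}
\end{equation}

\emph{Choice of thresholds.} Start with $t_0=1$ and all $\vartheta_j=0$, so that $G_j\equiv0$ for $j\ge1$. If the step from $y^k$ to $y^{k+1}$ is plain, put $t_{k+1}=t_k-1/(4N)$. If it is the $s$th momentum step, set $\vartheta_s=t_k$ and $t_{k+1}=t_k-\delta_s$. The sequence $t_k$ decreases and stays at least $1/2$. Let $s(k)$ be the number of momentum steps leading up to $y^k$. We show by induction that setting a threshold changes no earlier value of $F$, and that
\begin{equation}\label{eq:inv}
\max_{j\le s(k)}r_j(y^k)\ge t_k.
\end{equation}

This holds for $k=0$. Assume it up to $k$, and let $j\le s(k)$ be the smallest index with $r_j(y^k)\ge t_k$. If $j\ge1$, then $\max_{i<j}r_i(y^k)<t_k\le\vartheta_j-\delta_j$. So $G_j(y^k)=1$ in all cases. If the next step is plain, \eqref{eq:persist} gives \eqref{eq:inv} for $k+1$.

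Suppose instead that it is the $s$th momentum step. For every $k'\le k$, \eqref{eq:inv} gives $\max_{i<s}r_i(y^{k'})\ge t_{k'}\ge\vartheta_s$. Thus $G_s$ still vanishes at $y^0,\dots,y^k$. The values of $F$ at these points are unchanged, and hence so is $y^{k+1}$. Moreover, block $s$ of $F(y)$ vanishes when $y_s=0$ and $G_s(y)=0$. The span property therefore gives $y_s^0=\dots=y_s^{k+1}=0$. Hence $r_s(y^{k+1})=1$, which completes the induction.

At $k=N$, the same choice of $j$ and \eqref{eq:persist} give $\n{F(y^N)}\ge1/2=R\omega_0/6\ge cRq/N$. \hfill$\square$

\medskip
\noindent\textbf{(2) Monotone operator: lower bound in Theorem~\ref{thm:mono}.}
The instance is a chain $z$ of length $M$, with clocks $\xi$ and planar rotations $w$ attached to each level. Progress along the chain starts a clock, and the clock excites a rotation. Plain steps amplify this rotation until it switches the chain off.

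For an even integer $M\ge2$, put
\[
\mu=\frac1{20M},\quad K=N+2,\quad\delta=\frac\mu K,\quad\rho=\frac{\mu\delta}{32K},\quad\delta'=\frac\rho K,\quad B=\frac{4\sqrt M}\mu.
\]
Let $\sigma_\delta(t)=([t-(p-1)\delta]_\delta)_{p=1}^K$. Its components are ramps on disjoint intervals, so $\sigma_\delta$ is $1$-Lipschitz. Let $\varphi_1=1$, $\varphi_j(z)=[z_{j-1}-\mu]_1$ for $j\ge2$, and $\chi(w)=[2-\n w/B]_1$. On $E=\R^M\times\R^{M\times K}\times\mathbb C^{M\times K\times K}$, with $y=(z,\xi,w)$, define
\begin{align*}
F^z_j(y)&=(1+\mu)z_j-\chi(w)\varphi_j(z),\\
F^\xi_{j,p}(y)&=\mu\,\xi_{j,p}-\tfrac\mu4\,\sigma_\delta(z_j)_p,\\
F^w_{j,p,p'}(y)&=(\mu+\ii)w_{j,p,p'}-\tfrac\mu4\,\sigma_{\delta'}(\xi_{j,p})_{p'}.
\end{align*}
For fixed $w$, the map $\chi(w)\varphi$ is nonexpansive. The three couplings $w\to z$, $z\to\xi$ and $\xi\to w$ are $(\mu/4)$-Lipschitz. Hence $F$ is $3$-Lipschitz and $(3\mu/4)$-strongly monotone. The same holds for $\widetilde F$ in Lemma~\ref{lem:span}, applied with this $\mu$.

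At the zero $y^*$ of $F$, we have $\n{w^*}\le\n{\xi^*}\le\mu\sqrt M/4$. Thus $\chi(w^*)=1$, and by induction $1\ge z_j^*\ge1-2\mu j\ge0.9$. We take $R=\n{y^*}\le1.1\sqrt M$.

The coordinates with first index $j$ form \emph{level} $j$. Let $\ell_k$ be the highest level on which one of $F(y^0),\dots,F(y^k)$ is nonzero, with $\ell_{-1}=0$. The point $y^k$ vanishes above level $\ell_{k-1}$. Therefore $\ell_k\le\ell_{k-1}+1$, and
\begin{equation}\label{eq:discover}
\ell_k=\ell_{k-1}+1\ge2\quad\Longrightarrow\quad z^k_{\ell_{k-1}}>\mu\ \text{ and }\ \n{w^k}<2B.
\end{equation}

\begin{lemma}[Progress without momentum]\label{lem:run}
There is a universal $C_1$ with the following property. Let $N\ge3$ and $60\sqrt{N\ln N}\le M\le N^2$. If $y^a,\dots,y^{a+n}$ are joined by plain steps with arbitrary $\la_k\ge0$, then
\[
\ell_{a+n}-\ell_{a-1}\le C_1\big(\sqrt{n\ln N}+\ln N\big).
\]
\end{lemma}
\begin{proof}
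See Appendix.
\end{proof}

If $(S+1)\ln N>N$, take $M=2N$, so that $\ell_{N-1}\le M/2$. Otherwise take $M=2\lceil C_0\sqrt{N(S+1)\ln N}\rceil$ with $C_0=\max\{2C_1,60\}$. This is at most $N^2$ for $N\ge N_0$. The trajectory consists of at most $S+1$ runs of plain steps, so Lemma~\ref{lem:run} and Cauchy--Schwarz give
\[
\ell_{N-1}\le C_1\big(\sqrt{N(S+1)\ln N}+(S+1)\ln N\big)\le M/2.
\]
In both cases $z_j^N=0$ for $j>M/2$, and therefore
\begin{equation}\label{eq:far}
\n{x^N-x^*}\ge0.9\sqrt{M/2}>R/2,\qquad M\le C\min\{N,\sqrt{NS\ln N}\}.
\end{equation}
Let $x$ lie on the segment from $x^*$ to $x^N$, at distance $R/4$ from $x^*$. Then $\n{x-x^0}\le2R$, and strong monotonicity gives
\[
e(x^N)\ge\lr{\widetilde F(x),x^N-x}\ge\frac{3\mu}4\cdot\frac R4\cdot\frac R4\ge\frac{cLR^2}M.
\]
Together with \eqref{eq:far}, this is the lower bound. \hfill$\square$

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:span}.}
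We define $O$ gradually on the span $W$ of the queries and answers so far, starting from $W=\{0\}$. If a query $x^k$ is not in $W$, we map its normalized component orthogonal to $W$ to the next unused basis vector of $\{0\}\times\R^N$, and enlarge $W$. This happens at most $N$ times. Let $y^k$ be the $E$-component of $Ox^k$, and let $a=(F\times\mu\,\mathrm{Id})(Ox^k)$. If $a\notin O(W)$, we choose a unit vector in $W^\perp$ by a fixed rule, map it to the normalized component of $a$ orthogonal to $O(W)$, and enlarge $W$. Such a vector exists because the two spaces have equal dimension. We then answer $O^{-1}a$.

By induction, $O(W)$ lies in the product of the span of the values $F(y^i)$ computed so far and the span of the basis vectors used so far. Thus every extension is isometric, and $y^k$ has the span property. After the last query we extend $O$ isometrically to the whole space. All answers then agree with $\widetilde F$. \hfill$\square$

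\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:run}.}
All times below belong to the run, and a first time that does not exist is $+\infty$.

\emph{Step 1: speed of the chain.} We claim that, for times $k'\le k''$,
\begin{equation}\label{eq:front}
\ell_{k''}-\ell_{k'-1}\le1+\log_2(1/\mu)+\sum_{k'\le k<k''}\log_2(1+4\la_k).
\end{equation}
Put $\ell=\ell_{k'-1}$ and $W_k=\max\{1,\max_{j>\ell}2^{j-\ell}|z_j^k|\}$, so that $W_{k'}=1$. For $j>\ell$ we have $2^{j-\ell}\varphi_j(z^k)\le2W_k$. Hence $W_{k+1}\le(1+4\la_k)W_k$. By \eqref{eq:discover}, reaching a level $j\ge\ell+2$ at time $k$ requires $2^{j-1-\ell}\mu<W_k$. This proves \eqref{eq:front}.

\emph{Step 2: two ramps that the run avoids.} Fix $j=\ell_{a-1}+1$, so that $y^a$ vanishes on level $j$. We may assume that $\ell_{a+n}>j$. Let $k_*$ be the last time at which $\ell_k$ increases. By \eqref{eq:discover}, $\n{w^{k_*}}<2B$, and $z_j^k>\mu$ for some $k\le k_*$.

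The run has fewer than $K$ points. We can thus choose $p\le K$ such that no $z_j^k$ lies in $((p-1)\delta,p\delta)$. We then choose $p'\le K$ such that no $\xi_{j,p}^k$ lies in $((p'-1)\delta',p'\delta')$. Abbreviate $\xi_k=\xi_{j,p}^k$, $w_k=w_{j,p,p'}^k$ and $f=\mu\delta'/4$. Along the run,
\begin{equation}\label{eq:dyn}
\xi_{k+1}=\xi_k+\la_k\mu\big(\tfrac\delta4\iota_k-\xi_k\big),\qquad w_{k+1}=\big(1-\la_k(\mu+\ii)\big)w_k+\la_kf\iota_k',
\end{equation}
where $\iota_k,\iota_k'\in\{0,1\}$ are the indicators of $z_j^k\ge p\delta$ and $\xi_k\ge p'\delta'$.

Let $k_1$, $k_2$ and $k_3$ be the first times with $\iota_k=1$, with $\iota_k'=1$ and with $\xi_k\ge2\rho$, respectively. Since $p\delta\le\mu$ and $p'\delta'\le\rho$, we have $k_1\le k_*$, $\ell_{k_1-1}\le j$ and $k_1<k_2\le k_3$. Also $\xi_{k_1}=0$.

\emph{Step 3: the clock cannot be stopped early.} Suppose that $\iota_k=1$ and $0\le\xi_k<2\rho$. As $2\rho\le\delta/8$, \eqref{eq:dyn} gives
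\begin{equation}\label{eq:clock}
\xi_{k+1}\ge\xi_k+\la_k\mu\delta/8.
\end{equation}
If moreover $\iota_{k+1}=0$, then
\[
\big(1-\la_k(1+\mu)\big)z_j^k\le z_j^{k+1}\le(1-1/p)z_j^k.
\]
This forces $\la_k\ge1/(2K)$, and then $\xi_{k+1}\ge2\rho$. By induction, $\iota_k=1$ and \eqref{eq:clock} hold for all steps with $k_1\le k<k_3$. We draw two conclusions.

First, $\sum_{k_1\le i<k}\la_i\le16\rho/(\mu\delta)\le1$ for $k<k_3$. By \eqref{eq:front},
\begin{equation}\label{eq:early}
\ell_k-\ell_{a-1}\le C\ln N\qquad\text{for }k<k_2.
\end{equation}
We may therefore assume that $k_2\le k_*$.

Second, $\xi_k$ is nondecreasing between $k_2$ and $k_3$, and always $\xi_{k+1}\ge(1-\la_k\mu)\xi_k$. Put $t_k=\sum_{k_2\le i<k}\la_i$. If $k\ge k_3$ and $\mu t_k\le1/2$, then $\xi_k\ge2\rho(1-\mu t_k)\ge\rho$. Thus
\begin{equation}\label{eq:on}
\iota_k'=1\qquad\text{whenever }k\ge k_2\text{ and }t_k\le10M.
\end{equation}

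\emph{Step 4: growth of the rotation.} Let $P_k=\prod_{k_2\le i<k}(1+\frac34\la_i^2)^{1/2}$. We have $\ln(1+\frac34\la^2)\ge\la^2/2$ for $0\le\la\le1$, and $1+\frac34\la^2\ge(1+\la/4)^2$ for $\la>1$. Hence, with $i$ ranging over $k_2\le i<k$,
\begin{equation}\label{eq:split}
\sum_{\la_i\le1}\la_i\le2\sqrt{n\ln P_k},\qquad\prod_{\la_i>1}(1+\la_i/4)\le P_k.
\end{equation}
Let $\varepsilon=1/(4\sqrt N)$, so that $\mu\le\varepsilon/2$. Cauchy--Schwarz for the vectors $((1+\frac34\la^2)^{1/2},\la/2)$ and $((1-4\varepsilon^2)^{1/2},2\varepsilon)$ shows that
\[
\sqrt{1+\la^2}-\varepsilon\la\ge\big(1-\tfrac1{4N}\big)^{1/2}\big(1+\tfrac34\la^2\big)^{1/2}.
\]
Consequently, for $k_2\le k'\le k$,
\begin{equation}\label{eq:grow}
\prod_{k'\le i<k}\Big(\sqrt{1+\la_i^2}-\varepsilon\la_i\Big)\ge\frac{P_k}{2P_{k'}}.
\end{equation}

We claim that $\ln P_{k_*}\le C\ln N$. This is clear if $P_{k_*}<128\sqrt N$. Otherwise, let $k_4\le k_*$ be the first time with $P_k\ge128\sqrt N$. For $k_2\le k<k_4$, \eqref{eq:split} gives
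\[
t_k\le2\sqrt{N\ln(128\sqrt N)}+512\sqrt N\le10M,
\]
so $\iota_k'=1$ by \eqref{eq:on}. Put $w^\circ=f/(\mu+\ii)$, so that $f/2\le|w^\circ|\le f$. Each of these steps multiplies $w_k-w^\circ$ by $1-\la_k(\mu+\ii)$, whose modulus is at least $\sqrt{1+\la_k^2}-\mu\la_k$. Since $w_{k_2}=0$, \eqref{eq:grow} yields
\[
|w_{k_4}|\ge fP_{k_4}/4-f\ge fP_{k_4}/8.
\]
From then on, the forcing cannot cancel the rotation. Indeed, whenever $|w_k|\ge8\sqrt Nf$, \eqref{eq:dyn} gives $|w_{k+1}|\ge(\sqrt{1+\la_k^2}-\varepsilon\la_k)|w_k|$ for either value of $\iota'_k$. By \eqref{eq:grow} and induction,
\[
|w_k|\ge fP_k/16\ge8\sqrt Nf\qquad\text{for all }k\ge k_4.
\]
At $k=k_*$ this gives $P_{k_*}\le32B/f\le N^C$, as claimed.

\emph{Step 5: conclusion.} By \eqref{eq:split} and $1+4\la\le(1+\la/4)^{16}$,
\[
\sum_{k_2\le k<k_*}\ln(1+4\la_k)\le8\sqrt{n\ln P_{k_*}}+16\ln P_{k_*}\le C\big(\sqrt{n\ln N}+\ln N\big).
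\]
Apply \eqref{eq:front} with $k'=k_2$ and $k''=k_*$, and add \eqref{eq:early} for $k=k_2-1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
Let $y=(X+x^*)/2$. Strong monotonicity, convexity of $g$ and \eqref{VI} give $\Psi(y,X)\ge\frac L{4\kappa}\n{X-x^*}^2$. For $C$ large enough, \eqref{eq:gap} gives $\Psi(y,X)\le\frac L{25\kappa}\n{x^0-y}^2$. Hence
\[
\tfrac12\n{X-x^*}\le\tfrac15\big(\n{x^0-x^*}+\tfrac12\n{X-x^*}\big),
\]
that is, $\n{X-x^*}\le\frac12\n{x^0-x^*}$. For the second claim, instance~(2) has condition number at most $80M$, which is at most $\kappa$ for $c$ small enough. By \eqref{eq:far}, the distance is not halved on this instance. \hfill$\square$

\end{document}
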